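# The Limits of Myopic Decode-Forward Coding on a Fixed Route

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study $k$-hop myopic decode-forward on the $T$-node multiple-relay channel. Every relay decodes, and messages advance one hop per block along a fixed route. A node encodes from its last $k$ messages and decodes from its last $k$ blocks, but it may know all codebooks. We give an achievable rate that contains the rate of Ong and Motani and whose multi-letter form is optimal for this class of codes. For Gaussian channels with SNR $P$, we prove a converse and match it in two regimes. With generic reciprocal gains and $2\le k\le T-2$, the optimal pre-log is $(T-2)/(2T-k-3)$, whereas the Ong–Motani rate has pre-log at most $1/2$. On long equally spaced lines with path loss exponent $\eta\ge2$, for large $P$ and $200(\log P)^\eta\le k\le P^{(1-\epsilon)/\eta}$, the optimal rate is $\frac14\log(Pk^\eta)+\frac\eta4\log\log P+O(1)$. The Ong–Motani rate lacks the second term. On equally spaced lines of any length, $k=O(1+P^{1/\eta})$ gives exactly the omniscient decode-forward rate.

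## I. INTRODUCTION

A wireless relay overhears many nodes besides its predecessor on the route. Exploiting all of these signals takes buffers that grow with the network. It is therefore natural to fix the size of the buffers and ask what rate remains possible. Earlier work gave a lower bound on this rate. In this paper we raise that bound and, for two families of Gaussian networks, show how far it can be raised.

### A. Myopic Coding for the Multiple-Relay Channel

In the decode-forward (DF) strategy of Xie and Kumar [3], see also [4], node $t$ decodes a message over $t-1$ blocks and cancels every node in front of it. Ong and Motani [1] called this *omniscient* coding. They introduced $k$-hop *myopic* coding and showed that it achieves

$$R_k^{\rm OM}=\sup\ \min_{2\le t\le T} I(U_{t-k},\dots,U_{t-1};Y_t\mid U_t,\dots,U_{t+k-1}).\tag{1}$$

Here $U_1,\dots,U_{T-1}$ are independent, all other $U_j$ are constant, and the input $X_t$ is generated from $U_t,\dots,U_{t+k-1}$.

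They observed numerically that (1) can be close to the omniscient rate in small networks at low signal-to-noise ratio (SNR). In [2], they formalized myopia as a limit of $k$ blocks on encoding, decoding and storage, and showed that the rate can remain positive as $T\to\infty$. We know of no published improvement of (1) for this class of codes, and of no converse that uses the window length.

### B. Refreshing a Short Window

The code behind (1) sends independent signals in different blocks. Dependent signals can do more, because a packet that is about to leave a window can be put back at no cost in rate.

For example, let $T=4$ and $k=2$. Split message $m$ into packets $u_m,v_m$, and split each block into three slots. In block $b$, the source sends $u_b$ and $v_b$, and node 2 sends $u_{b-2}\oplus v_{b-1}$. Node 4 heard $v_{b-1}$ in the previous block, so it obtains $u_{b-2}$. That block also contained $u_{b-3}\oplus v_{b-2}$. Since $u_{b-3}$ is already decoded, node 4 obtains $v_{b-2}$ as well.

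We combine this observation with several known ideas. These are parity forwarding [5], diagonal interleaving for burst erasures [6], real interference alignment [7], [8], [9], and null steering by antenna arrays [10]. Our converse adapts Sato's argument [11] that a receiver, once it has decoded, can imitate another receiver.

### C. Contributions

Let $C_k$ be the best rate of a $k$-hop myopic code, as defined in Section II. In Section III we derive a rate that contains (1), and show that its multi-letter form equals $C_k$. In Section IV we bound $C_k$ and $R_k^{\rm OM}$ from above on Gaussian channels, for all codes and all input distributions.

In Section V we find the exact pre-log of $C_k$ for generic reciprocal gains and $2\le k\le T-2$. It is always strictly larger than that of (1). For five nodes and two hops, it is $3/5$ against at most $1/2$.

In Section VI we consider long equally spaced lines at high SNR, with $k$ between a power of $\log P$ and $P^{(1-\epsilon)/\eta}$. We determine both $C_k$ and $R_k^{\rm OM}$ to within a constant, and their difference is again unbounded. In Section VII we show that on equally spaced lines, a window length independent of $T$ gives exactly the omniscient DF rate.

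Two restrictions matter. First, we keep the route and timing of [1], so $C_k$ is not the Shannon capacity. For fixed $T$, for instance, bypassing the relays gives pre-log one. Second, we measure myopia in blocks. The codes that beat (1) use no more blocks or stored messages than the code of [1], but they do use the codebooks of distant nodes.

## II. SYSTEM MODEL

Node 1 is the source, node $T$ is the destination, and the channel $p^*(y_2,\dots,y_T|x_1,\dots,x_{T-1})$ is memoryless. It either has finite alphabets or is Gaussian:

$$Y_t=\sum_{i\le T-1,\ i\ne t}g_{it}X_i+Z_t .$$

In the Gaussian case, the gains are nonzero, the $Z_t$ are independent $\mathcal N(0,1)$, and each transmitted block of length $n$ has energy at most $nP$. In the path loss model, $g_{it}=d_{it}^{-\eta/2}$ with $\eta\ge2$. The *regular line* has $d_{it}=|i-t|$. Logarithms are to base 2.

Independent messages $W_1,\dots,W_B$, each of $nR$ uniform bits, are sent in blocks $b=2-k,\dots,B+T-2$. For all other $m$, $W_m$ is a constant.

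*Definition 1:* A code is *$k$-hop myopic* if the following hold.

1) In block $b$, node $t$ *holds* its estimates of $W_{b-t+1},\dots,W_{b-t-k+2}$ and sends a function of them. The source holds the true messages.

2) At the end of block $b$, node $t\ge2$ estimates $W_m$, where $m=b-t+2$. It uses its outputs in blocks $b-k+1,\dots,b$ and the messages it held in those blocks, namely $W_{m-2k+1},\dots,W_{m-1}$.

The code of [1] has this form. For $k=2$, its decoder uses two blocks and three earlier messages [1, Sec. V-B].

Let $C_k$ be the supremum of the rates $R$ such that, for every $B$, the probability of any wrong estimate can be made to vanish as $n\to\infty$. The throughput tends to $R$ as $B\to\infty$. By considering the first error, we see that this probability is unchanged if all encoders and decoders are supplied with the true earlier messages. We assume this throughout.

In (1) we may take $X_t$ to be a deterministic function of $U_t,\dots,U_{t+k-1}$. Indeed, appending the private randomness of node $t$ to $U_t$ decreases none of the terms.

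## III. $k$-HOP MYOPIC CODING WITH DEPENDENT BLOCKS

Let $V_m$, $m\in\mathbb Z$, be independent and identically distributed (i.i.d.) with an arbitrary law, and set

$$X_t(b)=f_t(V_{b-t+1},\dots,V_{b-t-k+2}).\tag{2}$$

On Gaussian channels we require $E[X_t(b)^2]\le P$. Let $Y_t(b)$ be the outputs when the channel is used once for each $b$. Define

$$R_k^\star=\sup\ \min_{2\le t\le T} I\big(V_0;\,Y_t(t-k-1),\dots,Y_t(t-2)\mid V_{-2k+1},\dots,V_{-1}\big),\tag{3}$$

where the supremum is over the law of $V_0$ and the functions $f_t$. Let $R_k^\star(\ell)$ be the same quantity when $\ell$ channel uses, with total energy $\ell P$, are treated as one letter.

### A. Codebook Generation and Encoding

Independently for each $m$ and each value $w$ of $W_m$, draw an i.i.d. $n$-sequence $\mathbf v_m(w)$. Each node applies (2), letter by letter, to the codewords of the messages it holds.

On Gaussian channels, append an arbitrarily small fraction of idle symbols to each block. The energy constraint then fails with vanishing probability, and a block that violates it is replaced by zeros.

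### B. Decoding

Node $t$ looks for the unique $w$ such that $\mathbf v_m(w)$ is jointly typical with its $k$ received blocks and the $2k-1$ preceding codewords. For general alphabets, it thresholds the information density.

Over the ensemble, the true tuple is i.i.d. with the law in (3), and a wrong codeword is independent of the rest of the tuple. By the packing lemma [12], every $R<R_k^\star$ is achievable. The same argument applies to $R_k^\star(\ell)/\ell$.

### C. Comparison with Other Myopic Codes

To recover (1), take $V_0=(U_1,\dots,U_{T-1})$, and in block $b$ let component $j$ of $V_{b-j+1}$ play the role of $U_j$. Different blocks then use disjoint components, so they are independent. In block $j-1$, where $t-k\le j\le t-1$, the variable $U_j$ comes from $V_0$, and $U_{j+1},\dots,U_{t+k-1}$ come from $V_{-2k+1},\dots,V_{-1}$. The $t$th term of (3) is therefore at least

$$\sum_{j=t-k}^{t-1}I(U_j;Y_t\mid U_{j+1},\dots,U_{t+k-1}),$$

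which is the $t$th term of (1).

Conversely, take any myopic code with $B'=B+T+k-3$ blocks and error probability $P_e$. Let $V_m=(V_m^1,\dots,V_m^B)$ consist of $B$ independent messages. Divide a letter of $\ell=nB'$ channel uses into one slot for each block of the code. For every integer $\sigma$, run the code on the messages $V_{\sigma+1}^1,\dots,V_{\sigma+B}^B$, placing its block $\gamma$ in slot $\gamma$ of letter $\sigma+\gamma$.

The resulting inputs have the form (2). Node $t$ recovers each component of $V_0$ from the other variables in (3), with error probability at most $P_e$. Fano's inequality gives $R_k^\star(\ell)\ge B((1-P_e)nR-1)$. Letting $n\to\infty$ and then $B\to\infty$, we obtain our first theorem.

*Theorem 1:* For every multiple-relay channel of Section II and every $k\ge1$,

$$R_k^{\rm OM}\le R_k^\star\le C_k=\sup_{\ell\ge1}\frac{R_k^\star(\ell)}{\ell}.$$

## IV. UPPER BOUNDS ON GAUSSIAN CHANNELS

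No relay knows the newest message of the source, so no relay can neutralize it. We turn this fact into a converse.

Fix $t$ with $k+2\le t\le T$, and put $\rho_t=\min\{1,g_{1t}^2/g_{12}^2\}$. Let $\mathbf Z$ be standard Gaussian in $\mathbb R^n$ and independent of $(\mathbf X,\Omega)$. Then

$$h(g_{1t}\mathbf X+\mathbf Z\mid\Omega)\ge h(g_{12}\mathbf X+\mathbf Z\mid\Omega)+\tfrac n2\log\rho_t .\tag{4}$$

For $\rho_t=1$, this is data processing. For $\rho_t<1$, the vector on the left is distributed as $\pm\sqrt{\rho_t}$ times the vector on the right, plus independent noise.

### A. Arbitrary Myopic Codes

Take $B\ge2T$ and write $W^b=(W_1,\dots,W_b)$. The relay inputs in block $b$, and all inputs in earlier blocks, are functions of $W^{b-1}$. For $1\le b\le B$, Fano's inequality at node 2 therefore gives

$$nR\le h(g_{12}\mathbf X_1(b)+\mathbf Z\mid W^{b-1})-h(\mathbf Z)+o(n).\tag{5}$$

In particular, $C_k\le\frac12\log(1+g_{12}^2P)$.

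Let $L=t-k-1$ and $\mathcal B_t=\{L+1,\dots,L+t-2\}$. This set contains the windows from which node $t$ decodes $W_1,\dots,W_L$. Hence

$$\begin{aligned}h(\mathbf Y_t(\mathcal B_t))&\ge LnR+h(\mathbf Y_t(\mathcal B_t)\mid W^L)-o(n)\\&\ge LnR+\sum_{b\in\mathcal B_t}h(\mathbf Y_t(b)\mid W^{b-1})-o(n)\\&\ge LnR+(t-2)\big[h(\mathbf Z)+nR+\tfrac n2\log\rho_t\big]-o(n).\end{aligned}$$

The second line holds because $b-1\ge L$ and, given $W^{b-1}$, earlier outputs are independent of $\mathbf Y_t(b)$. The third line uses (4) and (5).

For $b\in\mathcal B_t$, node $t$ decodes $W^{b-t+1}$ from the blocks of $\mathcal B_t$ that precede $b$. These messages determine the inputs of all nodes $i>t$ in block $b$. Thus

$$h(\mathbf Y_t(\mathcal B_t))\le\sum_{b\in\mathcal B_t}h(\mathbf Y_t(b)\mid W^{b-t+1})+o(n)\le(t-2)\big[h(\mathbf Z)+\tfrac n2\log(1+\Pi_t)\big]+o(n).$$

Here $\Pi_t$ is the mean conditional variance per symbol of $\sum_{i<t}g_{it}\mathbf X_i(b)$ given $W^{b-t+1}$, averaged over $b\in\mathcal B_t$. Combining the two estimates gives

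$$\Big(2-\frac{k-1}{t-2}\Big)R\le\frac12\log\frac{1+\Pi_t}{\rho_t}+o(1).\tag{6}$$

### B. The Ong–Motani Rate

Let $R$ be the minimum in (1) for some distribution, and write $U_{\ge j}=(U_j,U_{j+1},\dots)$. By independence, and since $t-k\ge2$,

$$R\le h(Y_2\mid U_{\ge2})-h(Z),\qquad R\le h(Y_t\mid U_{\ge t})-h(Y_t\mid U_{\ge2}).$$

Given $U_{\ge2}$, the only random input is $X_1$. Adding the two bounds and applying (4) gives

$$2R\le\frac12\log\frac{1+\Pi_t'}{\rho_t},\tag{7}$$

where $\Pi_t'$ is the mean conditional variance of $\sum_{i<t}g_{it}X_i$ given $U_{\ge t}$. Both $\Pi_t$ and $\Pi_t'$ are at most $P(\sum_{i<t}|g_{it}|)^2$. We have proved the following.

*Theorem 2:* On a Gaussian multiple-relay channel, for each $t$ with $k+2\le t\le T$,

$$C_k\le\frac{t-2}{2t-k-3}\,\Gamma_t,\qquad R_k^{\rm OM}\le\frac{\Gamma_t}{2},\qquad\text{where }\ \Gamma_t=\frac12\log\frac{1+P(\sum_{i<t}|g_{it}|)^2}{\rho_t}.$$

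## V. NETWORKS OF FIXED SIZE AT HIGH SNR

Let $2\le k\le T-2$. We call the gains *generic reciprocal* if $g_{it}=g_{ti}$ and the $\mu=\binom T2$ numbers $g_{it}$, $i<t$, are algebraically independent over $\mathbb Q$.

In the path loss model, this holds for almost every placement on a line and, given such a placement, for all but countably many $\eta$. To see this, note that distinct monomials in the distances take distinct values for almost every placement. A nonzero rational polynomial in the gains is then a nontrivial sum of distinct real exponentials in $\eta$, and has finitely many zeros.

### A. Modulation

Following [7], [8], we signal along monomials in the gains. Algebraic conditions for alignment were obtained in [9]. Here a random choice of weights suffices.

Introduce one variable $\xi_{it}=\xi_{ti}$ for each pair of nodes. Fix a prime $p\ge T$ and an even integer $D$. Define two sets of polynomials:

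- $\mathcal F$: degree less than $D$ in each variable, with coefficients in $\{0,\dots,p-1\}$;
- $\mathcal G$: degree at most $D$ in each variable, with coefficients in $\{0,\dots,Tp-1\}$.

Then

$$\frac{\log|\mathcal F|}{\log|\mathcal G|}=\frac{D^\mu\log p}{(D+1)^\mu\log(Tp)}\longrightarrow1\quad\text{as }p,D\to\infty.\tag{8}$$

By algebraic independence, the values $\phi(g)$, $\phi\in\mathcal G$, are separated by some $\Delta>0$. Put $F=\max_{f\in\mathcal F}|f(g)|$. For fixed $\delta\in(0,1)$, let

$$L=\big\lfloor(1-\delta)\log\sqrt P\,/\log|\mathcal G|\big\rfloor .$$

A *packet* is an element of $\mathcal F^L$, which we also view as a vector over $\mathbb F_p$. To send $(f_{i,1},\dots,f_{i,L})$, node $i$ transmits

$$X_i=\frac{\sqrt P}{LF}\sum_{\lambda=1}^L\omega_\lambda f_{i,\lambda}(g),$$

where the weights $\omega_\lambda\in[0,1]$ are common to all nodes. Node $t$ estimates the $L$ polynomials $\sum_i\xi_{it}f_{i,\lambda}\in\mathcal G$ by minimum distance.

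Draw the weights independently and uniformly. The noiseless outputs of two given distinct elements of $\mathcal G^L$ lie within $2L$ of each other with probability at most $4L^2F/(\Delta\sqrt P)$. The average error probability is therefore at most

$$\Pr(|Z|\ge L)+\frac{4L^2F|\mathcal G|^L}{\Delta\sqrt P},$$

which vanishes as $P\to\infty$. The packet distribution below does not depend on the weights. We may thus fix weights for which all estimates in one window, at all nodes, are correct with probability $1-o(1)$.

### B. Encoding

Put $M=T-2$ and $\kappa=k-1$. In (2), let $V_m$ consist of $M$ independent uniform packets

$$v_m^0,\dots,v_m^{\kappa-1},\ u_m^\kappa,\dots,u_m^{M-1}.$$

Take a systematic $[M,\kappa]$ Reed–Solomon code over $\mathbb F_p$, applied coordinatewise to packets. Any $\kappa$ positions determine a codeword. For each integer $\sigma$, let $(c_\sigma^0,\dots,c_\sigma^{M-1})$ be the codeword with $c_\sigma^a=v_{\sigma+a}^a$ for $a<\kappa$.

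One letter has slots $a=0,\dots,M-1$. In block $\beta$, slot $a$ carries $c_{\beta-a}^a$ as follows.

*Slots $a<\kappa$* take one channel use. Only the source transmits, and every node obtains $v_\beta^a$.

*Slots $a\ge\kappa$* take two channel uses. Let $j=a-\kappa+2$, so that $2\le j\le T-2$. The parity $c_{\beta-a}^a$ depends on messages $\beta-a,\dots,\beta-a+\kappa-1$. These are held by nodes $j-1$ and $j$ in block $\beta$, and by node $j+1$ in block $\beta+1$. Node $j$ sends this parity. Every other node $i\le T-1$ sends $u_{\beta-i+1}^a$.

In such a slot, call $\xi_{j-1,j+1}$ and the $\xi_{i,i+1}$ with $i\ne j$ the *odd* variables. A monomial is odd if its total degree in these variables is odd. Exactly half of the monomials of $\mathcal F$ are odd. In each channel use, a node sends half of its packet. Node $j$ places it on the odd monomials, and the other nodes place it on the even ones.

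Each receiver keeps the odd part of the polynomials it has estimated. This part consists of the terms $\xi_{it}f_{i,\lambda}$ with the following $i$, where nodes that do not transmit are omitted.

| Receiver $t$ | Transmitters $i$ in the odd part |
|---|---|
| $t\notin\{j-1,j,j+1\}$ | $t-1,\ t+1,\ j$ |
| $t=j-1$ | $j-2,\ j+1$ |
| $t=j$ | $j-1$ |
| $t=j+1$ | $j-1,\ j,\ j+2$ |

A receiver that knows all but one of the packets in its row can subtract them and read off the remaining one.

### C. Decoding

Consider node $t$ at the end of block $b$. It knows $V_{m-2k+1},\dots,V_{m-1}$ and must find $V_m$, where $m=b-t+2$.

1) *It finds $c_{\beta-a}^a$ for all $a$ and all $b-\kappa\le\beta\le b-1$.* For $a<\kappa$, this packet was received directly. For $a\ge\kappa$, nodes $j-1$, $j$ and $j+1$ compute it from messages they have held. Any other node knows the packets $u_{\beta-t+2}^a$ and $u_{\beta-t}^a$ of its two neighbors, because their indices lie in $[m-k-1,m-1]$ and $k\ge2$. It subtracts them.

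2) *It finds the parities of block $b$.* For $a\ge\kappa$, positions $a-\kappa,\dots,a-1$ of codeword $b-a$ were found in step 1. They determine $c_{b-a}^a$.

3) *It finds $v_m^i$ for $i<\kappa$.* If $t-2\le\kappa$, block $m$ lies in the window. Otherwise, consider codeword $m-i$. Its positions $0,\dots,i-1$ belong to known messages. Its $\kappa-i$ positions $t-2+i-\kappa,\dots,t-3$ lie in $(i,M-1]$ and were found in step 1. These $\kappa$ positions determine $v_m^i$.

4) *It finds $u_m^a$ for $a\ge\kappa$.* If $t\notin\{j-1,j,j+1\}$, it removes the parity and $u_{m-2}^a$ from block $b$. If $t=j-1$, it removes $u_{m-3}^a$ from block $b$. If $t=j$, nothing needs removing. If $t=j+1$, it removes the parity and $u_{m-3}^a$ from block $b-1$, in which node $j-1$ sent $u_m^a$.

A letter has $2M-\kappa$ channel uses. By Fano's inequality,

$$R_k^\star(2M-\kappa)\ge(1-o(1))\,ML\log|\mathcal F|.$$

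Apply Theorem 1 and let $P\to\infty$. Then let $\delta\to0$ and use (8). The pre-log obtained is $M/(2M-\kappa)$, which matches Theorem 2 with $t=T$.

*Theorem 3:* For generic reciprocal gains and $2\le k\le T-2$,

$$\lim_{P\to\infty}\frac{C_k}{\frac12\log P}=\frac{T-2}{2T-k-3}>\frac12\ge\limsup_{P\to\infty}\frac{R_k^{\rm OM}}{\frac12\log P}.$$

The hypothesis is invariant under relabeling the relays. Optimizing their order, as in [2], therefore changes neither conclusion.

## VI. LONG LINE NETWORKS

We now consider the regular line and seek bounds that are uniform in $T$. Fix $\eta\ge2$ and $\epsilon\in(0,1)$, put $s=\eta/2$, and assume

$$200(\log P)^\eta\le k\le P^{(1-\epsilon)/\eta},\qquad T\ge3k\log P.\tag{9}$$

Throughout this section, $P$ is sufficiently large, and $C$ denotes constants that depend only on $\eta$ and $\epsilon$.

### A. Upper Bounds

*Lemma 1:* Let $\mathbf X_i$ be a function of $\Omega_{\ge i}=(\Omega_i,\Omega_{i+1},\dots)$ with $E\|\mathbf X_i\|^2\le nP$, and let $\mathbf S_t=\sum_{i<t}(t-i)^{-s}\mathbf X_i$. Then

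$$\sum_{t\le\tau}E\big\|\mathbf S_t-E[\mathbf S_t\mid\Omega_{\ge t}]\big\|^2\le\pi^2\tau nP.$$

*Proof:* Put $\mathbf D_{ij}=E[\mathbf X_i|\Omega_{\ge j}]-E[\mathbf X_i|\Omega_{\ge j+1}]$. Differences with distinct $j$ are orthogonal, so the $t$th term equals

$$\sum_{j<t}E\Big\|\sum_{i\le j}(t-i)^{-s}\mathbf D_{ij}\Big\|^2 .$$

Hilbert's inequality [13] states that the matrix $(1/(a+a'+1))_{a,a'\ge0}$ has norm $\pi$ on $\ell_2$. Since $s\ge1$, for fixed $j$ the sum over $t>j$ is at most $\pi^2\sum_{i\le j}E\|\mathbf D_{ij}\|^2$. Now sum over $j<\tau$ and use $\sum_jE\|\mathbf D_{ij}\|^2\le nP$. ∎

With $\Omega_j=U_j$, the lemma gives some $t\in[k+2,2k+1]$ with $\Pi_t'\le3\pi^2P$. By (7),

$$R_k^{\rm OM}\le\tfrac14\log(Pk^\eta)+C.\tag{10}$$

For a general code, let $\tau=\lceil k\log P\rceil$. For $t\in[\tau+2,2\tau+1]$ we have $\mathcal B_t\subseteq[1,4\tau]$. Applying the lemma in each of these blocks, with $\Omega_j=W_{b-j+1}$, gives

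$$\sum_{t=\tau+2}^{2\tau+1}(t-2)\Pi_t\le4\tau\cdot\pi^2(2\tau+1)P.$$

Hence $\Pi_t\le12\pi^2P$ for one such $t$. By (5), we also have $\frac{k-1}{t-2}R\le R/\log P\le1$. Then (6) gives

$$C_k\le\tfrac14\log\big(P(k\log P)^\eta\big)+C.\tag{11}$$

### B. Suppressing Distant Interference

The next lemma uses Markov's inequality on integer points, as in [14].

*Lemma 2:* Let $\nu\ge1$ be an integer and $K=10\nu^2$. There is a unit vector $(c_0,\dots,c_K)$, orthogonal to all polynomials in $l$ of degree less than $\nu$, such that $\sum_lc_l(1+l)^{-s}\ge1/8$.

*Proof:* Let $\psi$ be the least-squares approximation of $(1+l)^{-s}$ on $\{0,\dots,K\}$ by such a polynomial. If the residual has norm at least $1/8$, we take $c$ to be the normalized residual.

Otherwise, $|\psi|\le9/8$ on the grid and $\psi(0)-\psi(1)>1/4$. So $\Lambda=\max_{[0,K]}|\psi'|>1/4$. Markov's inequality states that $\Lambda\le(2\nu^2/K)\max_{[0,K]}|\psi|$. Hence $\Lambda\le\frac15(\frac98+\frac\Lambda2)$, that is, $\Lambda\le1/4$. This is a contradiction. ∎

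Take $\nu=\lceil\log P\rceil$ and $q=\lfloor k/3\rfloor$, so that $K\le q/4$. Let $S\le P/8$, and let the *streams* $U_j$ be independent $\mathcal N(0,1)$. Each node sends the sum of the terms assigned to it below.

1) Node 1 sends $\sqrt S\,U_1$.
2) For $2\le j\le K$, node $j$ sends $\sqrt S\,U_j$ and node $j-1$ sends $-\sqrt S\,U_j$.
3) For $K<j\le T-1$ and $0\le l\le K$, node $j-l$ sends $\sqrt{P/2}\,c_lU_j$.

No node uses more power than $2S+P/2$. Call stream $j$ *near* node $t$ if $t-q\le j\le t+q-1$, and *far* otherwise.

Consider a far stream of type 3. Its nearest transmitter is at a distance $d\ge q/2\ge2K$ from node $t$. Expand $(d+x)^{-s}$ about $x=K/2$ up to degree $\nu-1$. On $[0,K]$, the remainder is at most

$$\binom{s+\nu-1}{\nu}(K/2)^\nu d^{-s-\nu}\le2^{s-\nu}d^{-s},$$

because $\sum_{r\ge0}\binom{s+r-1}{r}2^{-r}=2^s$. The vector $c$ annihilates the Taylor polynomial. Each $d$ occurs at most twice, so these streams have total received power at most $CP(K+1)4^{-\nu}\le1$.

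Streams of types 1 and 2 can be far only when $t\ge q+2$. In that case each stream of type 2 has received amplitude at most $C\sqrt S\,t^{-s-1}$, and there are fewer than $t$ of them. The noise and the far streams together thus have power

$$\Sigma_t\le\begin{cases}2,&t\le q+1,\\ 2+S(t-1)^{-\eta}+CSt^{-\eta-1},&t\ge q+2.\end{cases}\tag{12}$$

Stream $t-1$ reaches node $t$ with power at least $S/4$ if $t\le K+1$, and at least $P/128$ otherwise. Let $J_t$ be the $t$th term of (1) with $q$ in place of $k$. Then

$$J_t\ge\begin{cases}\frac12\log S-C,&t\le q+1,\\[2pt] \frac12\log\dfrac{P}{1+St^{-\eta}}-C,&t\ge q+2.\end{cases}\tag{13}$$

Replacing $q$ by $k$ can only increase these terms. With $S=\sqrt{Pq^\eta}$, we obtain

$$R_k^{\rm OM}\ge\tfrac14\log(Pk^\eta)-C.\tag{14}$$

### C. Codebook Generation and Encoding with Refreshing

The bottleneck in (13) is at nodes about $q$ hops from the source. We raise $S$, and compensate those nodes by keeping a short prefix of each message alive in their windows. Set

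$$N=\Big\lfloor\frac{\epsilon\log P}{10\eta}\Big\rfloor,\qquad S=\sqrt{P(qN)^\eta},\qquad\theta=N^{-\eta},\qquad P'=\frac{\theta P}{N}.$$

By (9), for large $P$,

$$\frac PS=\frac S{(qN)^\eta},\qquad \frac{P'}S\ge P^{\epsilon/3},\qquad\theta S\ge(2qN)^\eta,\qquad\frac1q\le\theta.\tag{15}$$

For a constant $C_1\ge0$ chosen below, and for $i\ge0$, define

$$r_i=\max\Big\{0,\ s\log\frac N{i+1}-C_1\Big\}.$$

These rates are nonincreasing, vanish for $i\ge N-1$, and satisfy

$$\sum_ir_i\le s\log\frac{N^N}{N!}\le sN\log e\le\frac\epsilon{13}\log P.\tag{16}$$

*Prefix $i$* of a message is its first $\lfloor nr_i\rfloor$ bits. For each message index, draw the following independent codebooks with i.i.d. $\mathcal N(0,1)$ entries:

- $\Phi_i$ for $0\le i<N$, indexed by prefix $i$;
- $U_1',U_2,\dots,U_{T-1}$, indexed by the whole message.

Put $U_1=\sqrt{1-\theta}\,\Phi_0+\sqrt\theta\,U_1'$. In block $\beta$, stream $j$ carries $W_{\beta-j+1}$ and is sent as in Section VI-B. In addition, for $1\le i<N$, node $iq+1$ sends the *refresh signal* $\sqrt{P'}\,\Phi_i$ for the message $W_{\beta-iq}$, which it holds.

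Each node has average power at most $2S+P/2+P'<P$. Over the ensemble, every signal treated as noise below is i.i.d. Gaussian.

### D. Decoding

We show that every node decodes when $R=\frac12\log S-C$ for a large enough $C$.

Suppose first that $t^\eta>\theta S$. By (15), $t\ge2qN$, so the refresh signals have total received power at most $CNP't^{-\eta}\le CP/S$. Also $\Sigma_t\le CP/S$. The node treats the refresh signals as noise and decodes the near streams as in Section III. Since stream $t-1$ has power at least $P/128$, this supports the rate $\frac12\log S-C$.

Now let $t^\eta\le\theta S$, and consider the decoding of $W_m$ at the end of block $b=m+t-2$. Call blocks $b-2q+1,\dots,b-q$ *early*, and blocks $b-q+1,\dots,b$ *late*.

1) *The node decodes every $\Phi_i$ in every early block.* In these blocks, the near streams carry messages among $W_{m-3q+1},\dots,W_{m-1}$, so it subtracts them. It also knows its own refresh signal, if it has one.

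If $t\ge q+2$, then by (12) and (15), everything that remains apart from the $\Phi_i$ has power at most
$$2+\theta S(t-1)^{-\eta}+CSt^{-\eta-1}\le C\theta St^{-\eta}.$$
Thus $\Phi_0$ has SNR at least $N^\eta/C$. Each refresh transmitter is within distance $tN$, so each other $\Phi_i$ has SNR at least $P'/(CS)$.

If $t\le q+1$, then stream 1 is near, so $\Phi_0$ is known. The remaining noise is at most 2 and the distances are at most $qN$. The SNR of each other $\Phi_i$ is then at least $P'/(2S)$.

Joint decoding on a Gaussian multiple-access channel succeeds if every set of users has sum rate below $\frac12\log(1+\text{its total SNR})$ [12]. For the set $\{0\}$, this holds once $C_1$ is large. For every other set, the bound is at least $\frac\epsilon6\log P-C$, which exceeds (16).

2) *The node cancels the refresh signals in the late blocks.* In block $\beta$, the signal $\Phi_i$ carries prefix $i$ of $W_{\beta-iq}$. Prefix $i-1$ of the same message, which contains prefix $i$, was decoded from the early block $\beta-q$.

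3) *The node decodes $W_m$ from the late blocks.* It tests streams $t-q,\dots,t-1$ for joint typicality as in Section III. The available mutual information is $J_t$.

If $t\ge q+2$, let $i=\lfloor(t-2)/q\rfloor-1\ge0$. Block $m+iq$ is early, so prefix $i$ of $W_m$ is known from step 1 (or is empty). It therefore suffices that $R<J_t+r_i$. Since $t\ge(i+1)q$, (13) and (15) give

$$J_t+r_i\ge\frac12\log S+\min\Big\{0,\ s\log\frac{i+1}N\Big\}+r_i-C\ge\frac12\log S-C-C_1 .$$

If $t\le q+1$, the test includes $U_1$ and $\Phi_0$. Candidates with a wrong prefix 0 are rejected if $R<J_t$. For the other candidates, conditioning on $\Phi_0$ lowers the mutual information by at most $I(\Phi_0;U_1)=s\log N$. They are therefore rejected if $R-r_0<J_t-s\log N$. Both conditions follow from $R<J_t-C_1$, and (13) applies.

A union bound over the three steps and the finitely many nodes and messages gives $C_k\ge\frac14\log(P(qN)^\eta)-C$. Together with (10), (11) and (14), this proves the following.

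*Theorem 4:* Let $\eta\ge2$ and $0<\epsilon<1$. There are constants $C$ and $P_0$, depending only on $\eta$ and $\epsilon$, such that on the regular line, whenever $P\ge P_0$ and (9) holds,

$$\Big|C_k-\frac14\log(Pk^\eta)-\frac\eta4\log\log P\Big|\le C,\qquad\Big|R_k^{\rm OM}-\frac14\log(Pk^\eta)\Big|\le C.$$

The negative coefficients in Section VI-B are essential. The Gaussian evaluation in [1] uses power splits, whose coefficients are nonnegative. On a regular line with $T\ge2k+2$, such inputs give at most $\frac12\log(1+k(2k)^\eta)$, whatever the value of $P$.

To see this, let stream $j$ have the largest coefficient sum $\alpha$ among streams $1,\dots,2k+1$. Take $t=2$ if $j\ge k+2$, and $t=j+k+1$ otherwise. In the $t$th term of (1), the signal power is at most $k\alpha^2$, while stream $j$ interferes with power at least $\alpha^2(2k)^{-\eta}$.

## VII. COMPARISON WITH OMNISCIENT CODING

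On the regular line, the omniscient DF rate of [3] is $\frac12\log(1+P)$. The first decoder imposes this bound, and independent Gaussian inputs attain it. We now attain the same rate within (1), again using signed coefficients. Constants in this section depend only on $\eta$.

Let $\delta_K=\frac1K\sum_{l=1}^K(1+l)^{-s}$, which tends to 0 as $K\to\infty$. Fix $K=K(\eta)$ so large that $\delta_K<2^{-s}$ and

$$\chi=\frac{(1-\delta_K)^2+(2^{-s}-\delta_K)^2}{1+1/K}>1 .$$

Let $k\ge2K$ and $Q=P/(1+1/K)$, and let the $U_j$ be independent $\mathcal N(0,1)$. The nodes transmit as follows.

1) Node 1 sends $\sqrt P\,U_1$, and each relay $j$ sends $\sqrt Q\,U_j$.
2) For $K+2\le j\le T-1$, each of the relays $j-K,\dots,j-1$ adds $-\gamma_j\sqrt Q\,U_j/K$.

Here $\gamma_j=1$ for $j\le k+1$. For $j\ge k+2$,

$$\gamma_j=\frac{(j-2)^{-s}}{\frac1K\sum_{l=1}^K(j-l-2)^{-s}}\in\big[1-sK/k,\ 1\big].$$

Every node meets the power constraint. By the choice of $\gamma_j$, all streams $j\ge k+2$ vanish at node 2. The term of (1) for node 2 is therefore exactly $\frac12\log(1+P)$.

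At a node $t\ge3$, streams $t-1$ and $t-2$ have total power at least $\chi P$. The interfering streams are those with $j\notin[t-k,t+k-1]$. Those with $j\le K+1$ contribute power at most $(K+1)Pk^{-\eta}$. Any other one, with $d=|t-j|\ge k$, has amplitude at most

$$\sqrt Q\Big[sK(d/2)^{-s-1}+\frac{sK}k(d/2)^{-s}\Big]\le\frac{C\sqrt P\,d^{-s}}k,$$

by the mean value theorem. The total interference is thus at most $CPk^{-\eta}$. Once this is at most $\chi-1$, the $t$th term of (1) is at least $\frac12\log(1+P)$. The matching upper bound follows from (5).

*Theorem 5:* For each $\eta\ge2$ there is a constant $c_\eta$ such that on the regular line, for all $T\ge2$, all $P>0$ and all $k\ge c_\eta(1+P^{1/\eta})$,

$$R_k^{\rm OM}=C_k=\tfrac12\log(1+P).$$

The exponent $1/\eta$ cannot be lowered. By Theorem 4, taking $k=\lfloor P^{(1-\epsilon)/\eta}\rfloor$ on a long line gives only $C_k=(\frac12-\frac\epsilon4+o(1))\log P$.

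## VIII. CONCLUSION

For DF that advances one hop per block along a fixed route, dependence between blocks improves the Ong–Motani rate by an unbounded amount. The resulting codes have the optimal pre-log for generic reciprocal gains when $2\le k\le T-2$. They are optimal to within a constant on regular lines in the range (9), at high SNR.

The results also locate the point at which a short window starts to cost rate on the regular line. At bounded SNR, a bounded window matches omniscient DF exactly, however long the line is. This confirms, for a sufficiently large constant $k$, what the examples of [1] suggested. At high SNR on a long line, a polylogarithmic window gives asymptotically half of the omniscient rate, and the full rate requires $k=P^{1/\eta+o(1)}$. We have not determined $C_k$ on long lines when $k$ is below the range (9).

## REFERENCES

[1] L. Ong and M. Motani, "Myopic coding in wireless networks," arXiv:cs/0604099, 2006.

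[2] L. Ong and M. Motani, "Myopic coding in multiterminal networks," *IEEE Trans. Inform. Theory*, vol. 54, 2008; arXiv:0806.4874.

[3] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[4] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[5] P. Razaghi and W. Yu, "Parity forwarding for multiple-relay networks," *IEEE Trans. Inform. Theory*, vol. 55, 2009; arXiv:0711.2712.

[6] E. Martinian and C.-E. W. Sundberg, "Burst erasure correction codes with low decoding delay," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[7] A. S. Motahari, S. Oveis Gharan, M.-A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:0908.2282.

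[8] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[9] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[10] S. A. Schelkunoff, "A mathematical theory of linear arrays," *Bell Syst. Tech. J.*, vol. 22, 1943.

[11] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inform. Theory*, vol. 27, 1981.

[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[13] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952, ch. IX.

[14] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.
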